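# Global inverse optimal control with a function-valued parameter: a polynomial algorithm under a sign condition and a sharp threshold for convex decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the regularized least-squares identification of the desired state in a linear-quadratic control problem with box constraints. The desired state ranges over a whole Hilbert space. We assume that the adjoint solution operator is compact into $L^\infty$, that the control bounds are uniformly negative and positive, respectively, and that the data satisfy an explicit sign condition. Then a feasible, globally $\varepsilon$-optimal point can be computed from $O(\varepsilon^{-m/2})$ linear state and adjoint equations, where $m$ does not depend on $\varepsilon$. No uniqueness, growth or strict complementarity is assumed. For Poisson's equation on a convex domain of dimension $d\in\{2,3\}$, bounds $\pm1$, and tracking of an admissible observed control, the sign condition holds whenever the control cost $\sigma$ is at least $\sigma_*=\|(-\Delta)^{-2}1\|_\infty$. This threshold is exact for relaxations into convex subproblems. The worst-case number of subproblems needed to certify accuracy $\varepsilon$ is polynomial in $1/\varepsilon$ if $\sigma\ge\sigma_*$. It is at least $\exp(c\,\varepsilon^{-(d-1)/5})$ if $\sigma<\sigma_*$ and the upper level regularization is small.

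**Keywords** Bilevel optimal control · Complexity · Global optimization · Inverse optimal control · Solution algorithm

**Mathematics Subject Classification** 49M20 · 49N45 · 90C26 · 90C48 · 90C60

## 1 Introduction

This paper deals with the reconstruction of the desired state of a control-constrained optimal control problem from observations of its solution. The unknown is an arbitrary function, see Example 2.1. The resulting bilevel problem is nonconvex, nonsmooth, and infinite dimensional on both levels. We ask how much work its global solution requires.

For finitely many parameters, Dempe, Harder, Mehlitz and Wachsmuth [5] gave a method which converges to a global minimizer. Building on [4], they interpolate the lower level value function and obtain relaxations that split into finitely many convex problems. Their closing section asks whether such a decomposition, and hence a global method, is available for an infinite-dimensional upper level variable. The later algorithms in [8,14] also use finitely many parameters. Optimality conditions are studied in [10,11,15,20].

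General methods for global optimization in Hilbert space [12] retain more coordinates as the tolerance $\varepsilon$ decreases. For our model problem, approximation of this kind gives bounds which are exponential in a power of $1/\varepsilon$. Polynomial-time estimators for other nonlinear inverse problems are constructed in [19] by changing the functional that is minimized.

For smooth problems with a Tikhonov term, one can hope that finitely many modes determine the others, as in [1,7]. Control constraints obstruct this argument. They create kinks in the reduced objective, and no quadratic term convexifies a concave kink.

Our starting point is that global optimality itself removes the obstruction when all kinks are concave. Suppose that a large set were close to switching between active and inactive. Then a small rescaling of the adjoint state would decrease the objective. This forces a linear bound on the weighted measure of the almost switching set, see Lemma 4.1. The reasoning parallels the stability arguments for pseudogaps in disordered systems [6,16]. Similar measure bounds are a standard *assumption* in bang-bang control [3,18].

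Concavity of the kinks is guaranteed by a condition (S) on the data. Under (S) and the compactness and bound requirements of Assumption 2.1, a fixed number $m$ of modes determines every global minimizer. Algorithm 1 then finds a feasible $\varepsilon$-optimal point with $O(\varepsilon^{-m/2})$ exact linear solves, see Theorem 5.1. We know of no earlier worst-case polynomial bound for a problem of this class with a function-valued parameter.

For the Poisson problem of Example 2.1, we determine exactly when polynomially many convex subproblems suffice, see Theorem 6.1. They suffice for every value of the upper level regularization parameter, uniformly over admissible observations, if and only if
$$\sigma\ \ge\ \sigma_*=\|(-\Delta)^{-2}1\|_\infty .$$
Below this threshold and for small regularization, the worst-case number is stretched exponential. The lower bound uses a midpoint argument as in [13]. It concerns convex decompositions and is not a hardness statement about arbitrary algorithms.

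Section 2 states the problem, and Sect. 3 reduces it to an unconstrained one. Section 4 analyzes global minimizers. The algorithm and the polynomial decomposition follow in Sect. 5. Section 6 proves sharpness, and Sect. 7 lists what remains open.

## 2 Problem statement

For a desired state $x$ in a Hilbert space $\mathcal M$, the lower level problem is
$$\tfrac12\|y-x\|^2+\tfrac\sigma2\|u\|^2\to\min_{y,u},\qquad y=\mathsf Su,\qquad u\in U_{\rm ad},\tag{OC(x)}$$
where $U_{\rm ad}:=\{u\in L^2(\Omega)\mid u_a\le u\le u_b\}$. Its solution set is denoted by $\Psi(x)$. Given observations $u_o\in L^2(\Omega)$ and $y_o\in\mathcal M$, the upper level problem is
$$F(x,y,u):=\tfrac12\|u-u_o\|^2+\tfrac\nu2\|y-y_o\|^2+\tfrac\beta2\|x\|^2\to\min_{x,y,u},\qquad (y,u)\in\Psi(x).\tag{IOC}$$
We write $\gamma^*$ for its optimal value.

**Assumption 2.1** The measure space $\Omega$ is finite, and $\mathcal M$ is separable. The operator $\mathsf S\colon L^2(\Omega)\to\mathcal M$ is linear and bounded, and its adjoint $\mathsf S^*$ maps $\mathcal M$ compactly into $L^\infty(\Omega)$. The bounds $u_a,u_b\in L^\infty(\Omega)$ satisfy $u_a\le-b_0$ and $u_b\ge b_0$ for some constant $b_0>0$. Finally, $\sigma>0$, $\beta>0$ and $\nu\ge0$.

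This assumption holds throughout. In Sects. 4 and 5 we also impose the sign condition
$$\forall u\in U_{\rm ad}:\quad(1+\beta\sigma)u_a\le u_o+\nu\mathsf S^*y_o-(\nu+\beta)\mathsf S^*\mathsf Su\le(1+\beta\sigma)u_b .\tag{S}$$

**Example 2.1** Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded convex domain. Set $\mathcal M:=L^2(\Omega)$, and let $\mathsf S=\mathsf S^*$ be the inverse of $-\Delta$ with homogeneous Dirichlet conditions. Then $\mathsf S$ is an isomorphism onto $V:=H^2(\Omega)\cap H^1_0(\Omega)$, see [9], and $V\hookrightarrow C^{0,1/2}(\overline\Omega)$. We choose
$$u_a:=-1,\qquad u_b:=1,\qquad \nu:=0,\qquad u_o\in U_{\rm ad}.$$
The last requirement is natural, since clipping a noisy observation of an admissible control can only reduce its error.

By the maximum principle, the norm of $\mathsf S^2$ on $L^\infty(\Omega)$ equals $\sigma_*:=\max\mathsf S^21$. Thus $|u_o-\beta\mathsf S^2u|\le1+\beta\sigma_*$ for $u\in U_{\rm ad}$, and (S) holds for all $\beta>0$ if $\sigma\ge\sigma_*$. On the unit square, $\sigma_*\approx0.00406$.

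The origin is feasible for (IOC), so only points with $F\le F(0,0,0)$ matter.

**Definition 2.1** For $\varepsilon>0$, let $N(\varepsilon)$ be the least number of convex sets $K_1,\dots,K_N\subset\mathcal M\times\mathcal M\times L^2(\Omega)$ such that

1. every feasible point of (IOC) with $F\le F(0,0,0)$ lies in some $K_i$, and
2. $\inf_{K_i}F\ge\gamma^*-\varepsilon$ for all $i$.

The relaxations in [5] are finite unions of convex sets. Any method that certifies a gap of $\varepsilon$ by minimizing $F$ over the members of such a union needs at least $N(\varepsilon)$ subproblems. Auxiliary variables do not help, because projections of convex sets are convex.

## 3 Notation and preliminaries

### 3.1 Notation

We use $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ in both $\mathcal M$ and $L^2(\Omega)$. The norms of $L^1(\Omega)$ and $L^\infty(\Omega)$ are $\|\cdot\|_1$ and $\|\cdot\|_\infty$. We set $t^\pm:=\max\{\pm t,0\}$, and $\Pi$ is the pointwise projection onto $[u_a,u_b]$.

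In Sects. 3–5, constants depend only on $\Omega,\mathsf S,u_a,u_b,\sigma,\beta,\nu$ and on an upper bound for $\|u_o\|+\|y_o\|$.

### 3.2 Preliminary results

The formulas $y=\mathsf Su$ and $x=\mathsf Su+\sigma v$ identify the triples $(x,y,u)$ satisfying the state equation linearly with the pairs $(v,u)\in\mathcal M\times L^2(\Omega)$. We define
$$\Phi(v,u):=F(\mathsf Su+\sigma v,\mathsf Su,u),\qquad\gamma(v):=\Phi(v,\Pi\mathsf S^*v).$$

**Lemma 3.1** *A pair $(v,u)$ corresponds to a feasible point of* (IOC) *if and only if $u=\Pi\mathsf S^*v$. The function $\gamma$ has bounded sublevel sets, is weakly sequentially lower semicontinuous, and attains its minimum $\gamma^*$.*

*Proof* The solution of (OC(x)) is characterized by $u=\Pi(\sigma^{-1}\mathsf S^*(x-\mathsf Su))$, see [17]. This is the first claim. Moreover,
$$\sigma\|v\|\le(2\gamma(v)/\beta)^{1/2}+\|\mathsf S\|\sup_{u\in U_{\rm ad}}\|u\|.$$
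The map $v\mapsto\Pi\mathsf S^*v$ turns weakly convergent sequences into strongly convergent ones, and $\Phi$ is convex and continuous. The remaining claims follow. □

In Example 2.1, $\gamma$ is nonconvex for small $\beta$, whatever the value of $\sigma$. Indeed, its pointwise limit as $\beta\to0$ is bounded and not constant.

With $v\in\mathcal M$ we associate
$$p:=\mathsf S^*v,\qquad u:=\Pi p,\qquad x:=\mathsf Su+\sigma v,\qquad\chi:=1_{\{u_a<p<u_b\}},$$
$$\tilde u:=u_o+\nu\mathsf S^*y_o-(\nu+\beta)\mathsf S^*\mathsf Su,\qquad g:=u+\beta\sigma p-\tilde u .$$
For all $(w,k)\in\mathcal M\times L^2(\Omega)$, expanding the squares gives
$$\Phi(v+w,u+k)=\gamma(v)+L_v(w,k)+q(w,k),\tag{1}$$
where
$$L_v(w,k):=\beta\sigma\langle x,w\rangle+\langle g,k\rangle,\qquad q(w,k):=\tfrac12\|k\|^2+\tfrac\nu2\|\mathsf Sk\|^2+\tfrac\beta2\|\mathsf Sk+\sigma w\|^2 .$$
Since $\sigma\|w\|\le\|\mathsf Sk+\sigma w\|+\|\mathsf S\|\|k\|$, there is $c_0>0$ with
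$$q(w,k)\ge c_0\|w\|^2.\tag{2}$$
We also fix $C_0>0$ such that
$$q(w,k)+2(1+\beta\sigma)\|\mathsf S^*w\|^2\le C_0\|w\|^2\qquad\text{whenever }\|k\|\le\|\mathsf S^*w\|.$$

The two kinks of $\Pi$ are described by
$$R_a(h):=(u_a-p-h)^+-(u_a-p)^++1_{\{p\le u_a\}}h,$$
$$R_b(h):=(p+h-u_b)^+-(p-u_b)^+-1_{\{p\ge u_b\}}h .$$
These expressions are pointwise nonnegative and convex in $h$. For $i\in\{a,b\}$ they satisfy
$$\Pi(p+h)-\Pi p=\chi h+R_a(h)-R_b(h),\qquad R_i(h)+R_i(-h)=(|h|-|p-u_i|)^+ .\tag{3}$$
In particular, $R_i(h)\le|h|$, and $R_i(h)$ vanishes where $|p-u_i|\ge|h|$. Finally, we set
$$\kappa_a:=\tilde u-(1+\beta\sigma)u_a,\qquad\kappa_b:=(1+\beta\sigma)u_b-\tilde u,\qquad D_v(h):=\int_\Omega\bigl(\kappa_aR_a(h)+\kappa_bR_b(h)\bigr),$$
$$b(v):=\beta\sigma u+\chi g,\qquad G(v):=\beta\sigma^2v+\mathsf S\,b(v).$$

**Lemma 3.2** *Let $v,w\in\mathcal M$, $h:=\mathsf S^*w$ and $k:=\Pi(p+h)-\Pi p$. Then*
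$$|L_v(w,k)-\langle G(v),w\rangle+D_v(h)|\le2(1+\beta\sigma)\|h\|^2,\tag{4}$$
$$\gamma(v+w)\le\gamma(v)+\langle G(v),w\rangle-D_v(h)+C_0\|w\|^2.\tag{5}$$

*Proof* By (3), the expression inside the modulus in (4) equals
$$\int_\Omega\bigl((g+\kappa_a)R_a(h)-(g-\kappa_b)R_b(h)\bigr).$$
As $\Pi$ is nonexpansive, we have
$$|g+\kappa_a|\le(1+\beta\sigma)|p-u_a|,\qquad|g-\kappa_b|\le(1+\beta\sigma)|p-u_b|.\tag{6}$$
Together with $|p-u_i|R_i(h)\le h^2$, this gives (4). Estimate (5) follows from (1), (4) and $|k|\le|h|$. □

## 4 Properties of global minimizers

Assume (S). It says that $\kappa_a,\kappa_b\ge0$ for every $v$, so $D_v$ is nonnegative and convex. Both weights are bounded, because their sum is $(1+\beta\sigma)(u_b-u_a)$.

Set $\Lambda:=28C_0$. Choose $r_1\ge r_0>0$ such that $\|v\|\le r_0$ on $\{\gamma\le\gamma(0)\}$ and $\|v\|\le r_1$ on $\{\gamma\le\gamma(0)+\frac\Lambda2r_0^2\}$. The next lemma applies to every global minimizer with $\ell=0$.

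**Lemma 4.1** *Let $v,\ell\in\mathcal M$ satisfy $\|v\|\le r_1$ and*
$$\forall w\in\mathcal M:\quad\gamma(v+w)\ge\gamma(v)+\langle\ell,w\rangle-\tfrac\Lambda2\|w\|^2 .$$
*Then $G(v)=\ell$. Moreover, there is a constant $C_1$ such that, for all $w\in\mathcal M$, $t>0$ and $h\in L^\infty(\Omega)$,*
$$D_v(\mathsf S^*w)\le(C_0+\tfrac\Lambda2)\|w\|^2,\tag{7}$$
$$\sum_{i\in\{a,b\}}\int_{\{|p-u_i|\le t\}}\kappa_i\le C_1t,\qquad D_v(h)\le C_1\|h\|_\infty^2 .\tag{8}$$

*Proof* Comparison with (5) yields
$$\langle G(v)-\ell,w\rangle\ge D_v(\mathsf S^*w)-(C_0+\tfrac\Lambda2)\|w\|^2 .$$
Since $D_v\ge0$, scaling $w$ to zero shows $G(v)=\ell$. Then (7) follows.

Let $t\le b_0/2$, and choose $w:=(4t/b_0)v$, so that $h:=\mathsf S^*w=(4t/b_0)p$. Where $|p-u_i|\le t$, we have $|p|\ge b_0/2$ and thus $|h|\ge2t$. By (3), $R_i(h)+R_i(-h)\ge t$ on this set. Consequently,
$$t\sum_i\int_{\{|p-u_i|\le t\}}\kappa_i\le D_v(h)+D_v(-h)\le32\,(C_0+\tfrac\Lambda2)\,r_1^2b_0^{-2}\,t^2 .$$
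For $t>b_0/2$, the first estimate in (8) follows from the boundedness of the weights. The second follows from the first with $t=\|h\|_\infty$. □

The map $b$ contains an indicator function and may be discontinuous. At a global minimizer, however, it obeys a Lipschitz estimate against every other point.

**Lemma 4.2** *There is a constant $C_2$ such that every global minimizer $v$ of $\gamma$ satisfies*
$$\forall v'\in\mathcal M:\quad\|b(v')-b(v)\|_1\le C_2\|v'-v\| .$$

*Proof* Primes mark the quantities associated with $v'$. Set $t:=\|p'-p\|_\infty\le C\|v'-v\|$. The case $t=0$ is trivial. We have
$$b(v')-b(v)=\beta\sigma(u'-u)+\chi'(g'-g)+(\chi'-\chi)g .$$
The first two terms are bounded by $Ct$ in $L^1(\Omega)$. Where $\chi'\ne\chi$, some $i$ satisfies $|p-u_i|\le t$, and (6) gives $|g|\le\kappa_i+(1+\beta\sigma)t$ there. Hence (8) bounds the last term by $Ct$ as well. □

For the convex decomposition we use an auxiliary problem with finitely many parameters. Let $\mathsf P$ be an orthogonal projection of finite rank on $\mathcal M$. For $\zeta\in\mathsf P\mathcal M$ with $\|\zeta\|\le r_0$, fix a global solution $v_\zeta$ of
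$$\gamma(v)+\tfrac\Lambda2\|\mathsf Pv-\zeta\|^2\to\min_v .$$
It exists by Lemma 3.1, and comparison with $v=0$ shows $\|v_\zeta\|\le r_1$. We put $u_\zeta:=\Pi\mathsf S^*v_\zeta$.

**Lemma 4.3** *There is a constant $C_3$, independent of $\mathsf P$, such that every $v$ with $\|\mathsf Pv-\zeta\|\le\delta$ satisfies*
$$L_{v_\zeta}(v-v_\zeta,\Pi\mathsf S^*v-u_\zeta)\ge-C_3\|\mathsf S^*(\mathsf I-\mathsf P)(v-v_\zeta)\|_\infty^2-2\Lambda\delta^2 .$$

*Proof* Lemma 4.1 applies to $v_\zeta$ with $\ell=\Lambda(\zeta-\mathsf Pv_\zeta)$. Write $w:=v-v_\zeta$, $w_1:=\mathsf Pw$, $h_1:=\mathsf S^*w_1$ and $h_2:=\mathsf S^*(w-w_1)$. First,
$$\langle G(v_\zeta),w\rangle=\Lambda\langle\zeta-\mathsf Pv+w_1,w_1\rangle\ge\tfrac78\Lambda\|w_1\|^2-2\Lambda\delta^2 .$$
Second, convexity, (7) and (8) give
$$D_{v_\zeta}(h_1+h_2)\le\tfrac23D_{v_\zeta}(\tfrac32h_1)+\tfrac13D_{v_\zeta}(3h_2)\le(\tfrac32C_0+\tfrac34\Lambda)\|w_1\|^2+3C_1\|h_2\|_\infty^2 .$$
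Third, the right-hand side of (4) is at most $2C_0\|w_1\|^2+C\|h_2\|_\infty^2$. We insert these bounds into (4). The terms with $\|w_1\|^2$ cancel because $\Lambda=28C_0$. □

From now on, we fix $\mathsf P$, of rank $m\ge1$, such that $\tau:=\|\mathsf S^*(\mathsf I-\mathsf P)\|_{\mathcal M\to L^\infty}$ satisfies
$$4C_2\tau\le\beta\sigma^2,\qquad2C_3\tau^2\le c_0 .\tag{9}$$
By compactness of $\mathsf S^*$, the projection onto sufficiently many initial vectors of any orthonormal basis will do. We define
$$T(v):=-(\beta\sigma^2)^{-1}(\mathsf I-\mathsf P)\,\mathsf S\,b(v).$$

**Theorem 4.1** *Under Assumption 2.1 and* (S), *every global minimizer $\bar v$ of $\gamma$ satisfies*
$$\forall v\in\mathcal M:\quad\|T(v)-(\mathsf I-\mathsf P)\bar v\|\le\tfrac14\|v-\bar v\|,\qquad\gamma(v)\le\gamma^*+C_0\|v-\bar v\|^2 .$$
*In particular, the global minimizers form a Lipschitz graph over a subset of $\mathsf P\mathcal M\cong\mathbb R^m$.*

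*Proof* Lemma 4.1 gives $G(\bar v)=0$, hence $T(\bar v)=(\mathsf I-\mathsf P)\bar v$. By duality, $\|(\mathsf I-\mathsf P)\mathsf Sf\|\le\tau\|f\|_1$ for $f\in L^2(\Omega)$. The first estimate now follows from Lemma 4.2 and (9), and the second from (5). If $v$ is another global minimizer, the first estimate yields $\|v-\bar v\|\le\frac43\|\mathsf P(v-\bar v)\|$. □

## 5 Computing globally optimal solutions

### 5.1 The algorithm and its complexity

Algorithm 1 branches on the $m$ coordinates in $\mathsf P\mathcal M$ and updates all others by one application of $T$. We set $\delta_j:=2^{-j}\sqrt m\,r_0$.

> **Algorithm 1** Global solution of (IOC) with tolerance $\varepsilon$
>
> **S1** Set $j:=0$. Let the list consist of the cube $Q:=[-r_0,r_0]^m$, and set $v_Q:=0$.
>
> **S2** Let $U_j$ be the least value $\gamma(v_Q)$ among all cubes generated so far. If $4C_0\delta_j^2\le\varepsilon$, return the feasible point associated with a $v_Q$ attaining $U_j$.
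>
> **S3** Remove all cubes with $\gamma(v_Q)>U_j+4C_0\delta_j^2$ from the list.
>
> **S4** Replace each remaining cube $Q$ by its $2^m$ closed dyadic children $Q'$, and set $v_{Q'}:=\operatorname{center}(Q')+T(v_Q)$. Increase $j$ by one and go to **S2**.

Evaluating $\gamma(v_Q)$ and $T(v_Q)$ takes two applications of $\mathsf S$ and two of $\mathsf S^*$, together with a fixed number of pointwise operations and inner products. We regard these operations as exact.

**Theorem 5.1** *Under Assumption 2.1 and* (S), *Algorithm 1 returns a feasible point of* (IOC) *with $F\le\gamma^*+\varepsilon$. For $\varepsilon\in(0,1]$, it uses at most $C\varepsilon^{-m/2}$ applications of $\mathsf S$ and $\mathsf S^*$. The constants $C$ and $m$ are independent of $\varepsilon$ and depend on the observations only through a bound for their norms.*

*Proof* Fix a global minimizer $\bar v$. We claim that the list of level $j$ contains a cube $Q$ with
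$$\mathsf P\bar v\in Q,\qquad\|v_Q-\bar v\|\le2\delta_j .$$
This holds for $j=0$. If it holds for $j$, Theorem 4.1 gives
$$\gamma^*\le U_j\le\gamma(v_Q)\le\gamma^*+4C_0\delta_j^2,\tag{10}$$
so $Q$ is not removed. Some child $Q'$ contains $\mathsf P\bar v$, and its half diagonal is $\delta_{j+1}$. Again by Theorem 4.1,
$$\|v_{Q'}-\bar v\|\le\delta_{j+1}+\tfrac14\cdot2\delta_j=2\delta_{j+1}.$$
This proves the claim, and (10) gives the accuracy. Feasibility follows from Lemma 3.1. The algorithm stops at a level $j$ with $2^j\le C\varepsilon^{-1/2}$, having generated at most $2\cdot2^{mj}$ cubes. □

**Remark 5.1** Suppose in addition that there are finitely many global minimizers $\bar v^i$ and that $\gamma(v)\ge\gamma^*+c\min_i\|v-\bar v^i\|^2$ for some $c>0$ and all $v$. By (10), the center of each surviving cube is within $C\delta_j$ of some $\mathsf P\bar v^i$. Hence each level has a bounded number of cubes, and the cost drops to $O(1+\log(1/\varepsilon))$.

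### 5.2 Decomposition into convex subproblems

**Theorem 5.2** *Let Assumption 2.1 and* (S) *hold. Suppose that $\Omega\subset\mathbb R^d$ is a bounded domain and that $\mathsf S^*$ is bounded into $C^{0,1/2}(\overline\Omega)$. Then*
$$\forall\varepsilon\in(0,1]:\quad N(\varepsilon)\le C\varepsilon^{-(m+2d+1)/2}.$$
*Each convex set can be described by the state equation and three linear inequalities.*

*Proof* Let $\delta\in(0,1]$. Choose a $\delta$-net of at most $C\delta^{-m}$ points $\zeta$ in the ball of radius $r_0$ in $\mathsf P\mathcal M$. Write
$$h_\zeta(v):=\mathsf S^*(\mathsf I-\mathsf P)(v-v_\zeta).$$
For $\|v\|\le r_0$, these functions are uniformly bounded in $C^{0,1/2}(\overline\Omega)$. Thus there is a set $\Omega_\delta\subset\Omega$ of at most $C\delta^{-2d}$ points with $\|h_\zeta(v)\|_\infty\le\max_{\Omega_\delta}|h_\zeta(v)|+\delta$.

For each $\zeta$, each $\omega\in\Omega_\delta$, and each $t\in\delta\mathbb Z$ with $|t|\le C$, let $K_{\zeta,\omega,t}$ consist of all $(v,u)$ with
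$$|h_\zeta(v)(\omega)-t|\le\delta,\qquad L_{v_\zeta}(v-v_\zeta,u-u_\zeta)\ge-C_3(|t|+2\delta)^2-2\Lambda\delta^2 .$$
There are at most $C\delta^{-m-2d-1}$ such sets.

Let $(v,u)$ be feasible with $\|v\|\le r_0$. Choose $\zeta$ within $\delta$ of $\mathsf Pv$, a maximizer $\omega$ of $|h_\zeta(v)|$ on $\Omega_\delta$, and $t$ within $\delta$ of $h_\zeta(v)(\omega)$. Lemma 4.3 shows $(v,u)\in K_{\zeta,\omega,t}$.

Now let $(v,u)$ be any point of $K_{\zeta,\omega,t}$, and set $w:=v-v_\zeta$. Then $|t|\le\tau\|w\|+\delta$. From (1), (2) and (9), we obtain
$$\Phi(v,u)\ge\gamma^*-C_3(\tau\|w\|+3\delta)^2-2\Lambda\delta^2+c_0\|w\|^2\ge\gamma^*-(18C_3+2\Lambda)\delta^2 .$$
It remains to take $\delta$ as a small multiple of $\sqrt\varepsilon$. □

## 6 Sharpness of the threshold

We now work in Example 2.1. Until Theorem 6.1, we assume $\sigma<\sigma_*$ and fix $\alpha>0$ with $(1+\alpha)\sigma<\sigma_*$. After a translation, $\mathsf S^21$ attains its maximum at $0\in\Omega$. We write $\omega=(\omega_1,\omega')$, and $B_r$ is the open ball of radius $r$ around $0$.

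We shall construct an observation for which the upper bound is active on a thin slab. Most of the slab carries a convex kink, which is possible because $\sigma<\sigma_*$. This kink separates many small regions with concave kinks, so that they can switch independently.

### 6.1 Two auxiliary constructions

Let $\xi(\omega):=(1-\omega_1^4)/(24\sigma)$, $Q_0:=(-\frac12,\frac12)^d$ and $\Gamma:=\{0\}\times\mathbb Z^{d-1}$. For an odd integer $L\ge3$, set $\mathcal W:=Q_0+L\Gamma$. For compactly supported $h\in H^2(\mathbb R^d)$, define
$$e(h):=\frac\sigma2\int_{\mathbb R^d}|\Delta h|^2,\qquad J(h):=\int_{\{|\omega_1|<1\}}(\xi+h)^-,\qquad W(h):=\int_{\mathcal W}(\xi+h)^- .$$

**Lemma 6.1** *There are $L$, $\mu>0$, $\eta\in(0,1)$ and a compactly supported $H\in H^2(\mathbb R^d)$ with $e(H)>0$ such that*
$$\mu W(h)\le(1-\eta)\bigl(e(h)+\alpha J(h)\bigr)\quad\text{for all compactly supported }h\in H^2(\mathbb R^d),\tag{11}$$
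$$e(H)+\alpha J(H)-\mu W(H)\le\tfrac1{32}e(H).\tag{12}$$

*Proof* We first show
$$W(h)\le2L^{1-d}J(h)+C_L\,e(h).\tag{13}$$
Let $Q:=(-1,1)\times(-\frac L2,\frac L2)^{d-1}$. Denote by $W_Q$ and $J_Q$ the integrals of $(\xi+h)^-$ over $Q_0$ and $Q$. Let $\ell$ be a best affine approximation of $h$ in $L^\infty(Q)$, with error $\delta$. Since $d\le3$, the Sobolev and Poincaré inequalities give $\delta\le C_L\|\nabla^2h\|_{L^2(Q)}$.

The cell $Q$ contains $L^{d-1}$ disjoint translates $Q_0+j$ with $j\in\Gamma$. These vectors $j$ have mean zero and leave $\xi$ invariant. Jensen's inequality and $\ell-\delta\le h\le\ell+\delta$ yield
$$W_Q\le\int_{Q_0}(\xi+\ell+\delta)^-+2\delta\le L^{1-d}J_Q+2\delta .$$

Suppose that $W_Q>0$ and $\delta\le\xi(0)/16$. Then $h(\omega^*)\le-\frac{15}{16}\xi(0)$ at some $\omega^*\in Q_0$. Hence $(\xi+h)^-\ge\xi(0)/4$ on
$$\{\omega\in Q\mid|\omega_1|>\tfrac9{10},\ \ell(\omega)\le\ell(\omega^*)\}.$$
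The convex hull of $Q\cap\{|\omega_1|>\frac9{10}\}$ contains $\overline{Q_0}$ in its interior. By compactness in $\omega^*$ and in the direction of $\nabla\ell$, the measure of the displayed set has a positive lower bound depending only on $L$. Thus $J_Q\ge c_L>0$.

It follows that there is $\delta_L>0$ such that $W_Q>0$ and $\delta\le\delta_L$ imply $2\delta\le L^{1-d}J_Q$. For $\delta>\delta_L$, we have $2\delta\le2\delta^2/\delta_L$. In every case,
$$W_Q\le2L^{1-d}J_Q+C_L\|\nabla^2h\|^2_{L^2(Q)}.$$
We sum over the translates of $Q$ by $L\Gamma$ and use $\|\nabla^2h\|_{L^2(\mathbb R^d)}=\|\Delta h\|_{L^2(\mathbb R^d)}$. This proves (13).

Let $\mu_L$ be the infimum of $(e+\alpha J)/W$ over all $h$ with $W(h)>0$. It is positive by (13). A fixed test function with $\xi+h<0$ on $Q_0$ shows $\mu_L\le\bar\mu$, with $\bar\mu$ independent of $L$.

Choose $L$ with $2L^{1-d}\le\alpha/(4\bar\mu)$. With $C_L$ from (13), choose $\eta\in(0,1)$ such that $4\eta\bar\mu C_L\le\frac1{32}$. Then $\mu:=(1-\eta)\mu_L$ satisfies (11).

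Pick $H$ with $W(H)>0$ and $e(H)+\alpha J(H)\le(1+\eta)\mu_LW(H)$. Then $\alpha J(H)\le2\bar\mu W(H)$, so (13) gives $W(H)\le2C_Le(H)$. In particular, $e(H)>0$. The left-hand side of (12) is at most $2\eta\mu_LW(H)\le e(H)/32$. □

**Lemma 6.2** *There are $r>0$ with $B_{3r}\subset\Omega$ and $p_0\in C_c^4(\Omega)$ with $-1<p_0\le1$ such that $Z:=\{p_0=1\}$ and $\varphi:=1+\sigma\Delta^2p_0$ have the following properties.*

1. *On $B_r$, we have $p_0=1-\omega_1^4/(24\sigma)$.*
2. *On $\Omega$, we have $1-p_0\ge c\,\omega_1^4$, $\ \varphi\ge-C(1-p_0)$ and $|\varphi|\le C(1-p_0)^{1/2}$, for some $c,C>0$.*
3. *On $Z$, we have $\mathsf S^2p_0+(1+\alpha)\sigma<0$.*

*Proof* For small $r$, set
$$s:=(|\omega'|-r)^+,\qquad\psi:=\frac{\omega_1^4(1-s^5)}{24\sigma}+s^{10}.$$
Then $\psi$ is of class $C^4$, and $s^5\le\frac12$ and $0\le\psi\le1$ hold on $B_{3r}$. Choose $\theta_1\in C_c^\infty(B_{3r})$ with values in $[0,1]$ and $\theta_1=1$ on $B_{2r}$. Choose $p_1\in C_c^\infty(\Omega)$ with $-1<p_1\le0$. We put
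$$p_0:=\theta_1(1-\psi)+(1-\theta_1)p_1 .$$
Property 1 holds, and $Z=\{\omega_1=0,\ |\omega'|\le r\}$.

Near $Z$, differentiation gives
$$\varphi=s^5+O(\omega_1^2s^3+\omega_1^4+s^6)=s^5+O(\omega_1^4+s^6).$$
This proves property 2 in a neighborhood of $Z$. Elsewhere it holds because $1-p_0$ is bounded away from zero.

Finally, $\mathsf S^2p_0\le-\mathsf S^21+C\|p_0+1\|$, where $C$ depends only on $\Omega$. Property 3 follows once $r$ and $\|p_1+1\|$ are small. □

### 6.2 The hard observations

In this subsection, $c$ and $C$ are positive constants independent of $\beta\in(0,1]$ and of a small parameter $\rho>0$. With $\theta_1$ from the preceding proof, define
$$\bar p:=p_0+\frac{\rho^4}{24\sigma}\theta_1,\qquad\bar u:=\Pi\bar p,\qquad\bar v:=-\Delta\bar p,\qquad\bar x:=\mathsf S\bar u+\sigma\bar v .$$
Then $\bar x\in V$, and $f:=-\Delta\bar x=\bar u-1+\varphi+O(\rho^4)$ uniformly on $\Omega$. Lemma 6.2 yields
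$$\begin{aligned}
&|\omega_1|\le C\rho\ \text{ and }\ |f|\le C\rho^2&&\text{on }\{\bar p\ge1\},\\
&f\ge-C(1-\bar p)-C\rho^4&&\text{on }\{\bar p<1\},\\
&\bar p=1+\rho^4\xi(\cdot/\rho)\ \text{ and }\ f=\bar u-1&&\text{on }B_r .
\end{aligned}\tag{14}$$
Let $\mathcal W_\rho:=\rho\mathcal W\cap B_{r/2}$, which is contained in $\{\bar p>1\}$. We set
$$a:=\begin{cases}f&\text{on }\{\bar p<1\},\\ \alpha-\mu1_{\mathcal W_\rho}&\text{on }\{\bar p\ge1\},\end{cases}\qquad u_o:=\bar u+\beta(\mathsf S^2\bar u+\sigma\bar p+\sigma a).$$

**Lemma 6.3** *For all sufficiently small $\beta$ and $\rho$, we have $u_o\in U_{\rm ad}$ and $\gamma(\bar v)\le\gamma(0)-c$.*

*Proof* We have $|u_o-\bar u|\le C\beta$ and $\bar u\ge-1+c$, so $u_o\ge-1$ for small $\beta$.

Fix a neighborhood of $Z$ on which $\varphi\le\alpha/2$ and $\mathsf S^2p_0+(1+\alpha)\sigma\le-c$. For small $\rho$, we have $a\le\alpha$ there. Since $|\bar u-p_0|\le C\rho^4$ and $\bar p\le1+C\rho^4$, it follows that $u_o\le\bar u\le1$ on this neighborhood. Outside it, $\bar u\le1-c$, and small $\beta$ again gives $u_o\le1$.

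Finally, $\gamma(\bar v)\le C\beta$, whereas $\gamma(0)=\frac12\|u_o\|^2$ stays away from zero. □

At $\bar v$, our choice of $u_o$ gives $g=-\beta\sigma a$. For $h\in V$, put $k:=\Pi(\bar p+h)-\bar u$ and
$$E(h):=\frac{\gamma(\bar v-\Delta h)-\gamma(\bar v)}{\beta\sigma}.$$
Formula (1) becomes
$$E(h)=\int_\Omega(fh-ak)+\frac\sigma2\|\Delta h\|^2+\frac{\|k\|^2}{2\beta\sigma}+\langle k,h\rangle+\frac{\|\mathsf Sk\|^2}{2\sigma}.\tag{15}$$
Here $\langle k,h\rangle\ge0$, since $\Pi$ is monotone. With $R_a,R_b$ taken at $\bar p$, (3) shows
$$fh-ak=1_{\{\bar p\ge1\}}fh+aR_b(h)-aR_a(h).\tag{16}$$

**Lemma 6.4** *There is $\beta_0>0$ such that $\gamma(\bar v)\le\gamma^*+C\beta\rho^6$ for all $\beta\le\beta_0$ and all sufficiently small $\rho$.*

*Proof* Let $h$ minimize $E$. From $E(h)\le0$ and $|fh-ak|\le C|h|$, we obtain $\|\Delta h\|\le C$ and thus $\|h\|_\infty\le C$.

Where $R_a(h)\ne0$, we have $|k|\ge c$. Where $\bar p<1$ and $R_b(h)\ne0$, we have $k=1-\bar p$. Hence (14)–(16) give
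$$\begin{aligned}
E(h)\ge{}&\frac\sigma2\|\Delta h\|^2+\frac{\|k\|^2}{2\beta\sigma}+\alpha\int_{\{\bar p\ge1\}}R_b(h)-\mu\int_{\mathcal W_\rho}R_b(h)\\
&-C\|k\|\|\Delta h\|-C\rho^3\|\Delta h\| .
\end{aligned}\tag{17}$$

Fix $\theta\in C_c^\infty(B_r)$ with values in $[0,1]$ and $\theta=1$ on $B_{r/2}$. On $\{\bar p\ge1\}$ we have
$$R_b(h)=(\bar p-1+h)^-\ge(\bar p-1+\theta h)^-.$$
We apply (11) to $\rho^{-4}(\theta h)(\rho\,\cdot)$. All three functionals scale with the same factor $\rho^{-4-d}$, so
$$\mu\int_{\mathcal W_\rho}R_b(h)\le(1-\eta)\frac\sigma2\|\Delta(\theta h)\|^2+\alpha\int_{\{\bar p\ge1\}}R_b(h).\tag{18}$$

It remains to remove the cutoff. Fix $t>0$. For small $\rho$, the function $\bar p$ stays uniformly away from $\pm1$ on $\{|\omega_1|\ge t\}$. Since $\|h\|_\infty\le C$, we have $|h|\le C_t|k|$ there. The rest of $\Omega$ has measure at most $Ct$. Therefore
$$\|h\|^2\le Ct\|\Delta h\|^2+C_t\|k\|^2 .$$
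Moreover, $\|\nabla h\|^2\le\|h\|\|\Delta h\|$ implies
$$\|\Delta(\theta h)\|\le\|\Delta h\|+C\|h\|^{1/2}\|\Delta h\|^{1/2}.$$
By Young's inequality, a sufficiently small $t$, independent of $\beta$ and $\rho$, gives
$$(1-\eta)\|\Delta(\theta h)\|^2\le(1-\tfrac\eta2)\|\Delta h\|^2+C\|k\|^2 .$$
We combine this with (17) and (18) and use Young's inequality again:
$$E(h)\ge\frac{\sigma\eta}8\|\Delta h\|^2+\Bigl(\frac1{2\beta\sigma}-C\Bigr)\|k\|^2-C\rho^6 .$$
For small $\beta$, the right-hand side is at least $-C\rho^6$. □

### 6.3 The threshold theorem

**Theorem 6.1** *In the setting of Example 2.1, let $N_{\sigma,\beta}(\varepsilon)$ be the supremum of $N(\varepsilon)$ over all observations $u_o\in U_{\rm ad}$.*

*(a) If $\sigma\ge\sigma_*$, then for every $\beta>0$ there are $C$ and $m$ such that*
$$\forall\varepsilon\in(0,1]:\quad N_{\sigma,\beta}(\varepsilon)\le C\varepsilon^{-(m+2d+1)/2}.$$
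*Moreover, for each $u_o\in U_{\rm ad}$, Algorithm 1 finds a feasible $\varepsilon$-optimal point by solving at most $C\varepsilon^{-m/2}$ Poisson equations.*

*(b) If $\sigma<\sigma_*$, then there is $\beta_0>0$ with the following property. For every $\beta\in(0,\beta_0]$ there are $c,C>0$ such that, for all sufficiently small $\varepsilon$,*
$$\exp\bigl(c\,\varepsilon^{-(d-1)/5}\bigr)\le N_{\sigma,\beta}(\varepsilon)\le\exp\bigl(C\varepsilon^{-d/2}\bigr).$$

*Proof* Part (a) follows from Example 2.1 and Theorems 5.1 and 5.2, whose constants are uniform on $U_{\rm ad}$.

For (b), choose $\beta_0$ so that Lemmas 6.3 and 6.4 apply, and fix $\beta\le\beta_0$. Constants may now depend on $\beta$. We use the observation from Sect. 6.2 and the function $H$ from Lemma 6.1. For small $\rho$, there are $n\ge c\rho^{1-d}$ vectors $j_i\in L\Gamma$ such that the functions
$$h_i:=\rho^4H(\cdot/\rho-j_i),\qquad i=1,\dots,n,$$
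have disjoint supports in $B_{r/2}$. For $I\subset\{1,\dots,n\}$, set
$$h_I:=\sum_{i\in I}h_i,\qquad z_I:=\bigl(\bar v-\Delta h_I,\ \Pi(\bar p+h_I)\bigr).$$
Each $z_I$ is feasible.

We have $\|h_I\|_\infty\le C\rho^4$, so $R_a(h_I)=0$. By (14), on $B_r$ we have $f=0$ where $\bar p\ge1$, and $a\le0$ where $\bar p<1$. Thus (12), (15) and (16) give
$$E(h_I)\le\tfrac1{32}\,n\rho^{4+d}e(H)+C\rho^8 .$$
The supports are disjoint and lie along a hyperplane, so $n\le C\rho^{1-d}$ and the right-hand side tends to zero. By Lemma 6.3, all $z_I$ therefore belong to the set which must be covered in Definition 2.1.

Let $I$ and $I'$ differ in at least $n/4$ indices. Monotonicity of $\Pi$ gives
$$q(z_I-z_{I'})\ge\tfrac{\beta\sigma^2}2\|\Delta(h_I-h_{I'})\|^2\ge\tfrac14\beta\sigma\,n\rho^{4+d}e(H).$$
Since $\Phi$ is quadratic, Lemma 6.4 yields
$$\begin{aligned}
\Phi\bigl(\tfrac12(z_I+z_{I'})\bigr)&=\tfrac12\Phi(z_I)+\tfrac12\Phi(z_{I'})-\tfrac14q(z_I-z_{I'})\\
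&\le\gamma^*+C\rho^6-\tfrac1{32}\beta\sigma\,n\rho^{4+d}e(H)\ <\ \gamma^*-c_1\rho^5
\end{aligned}$$
for some $c_1>0$ and all small $\rho$. Put $\varepsilon=c_1\rho^5$. No convex set admitted in Definition 2.1 can contain both $z_I$ and $z_{I'}$.

By Hoeffding's inequality, at most $2^n\exp(-n/8)$ subsets differ from a given one in fewer than $n/4$ indices. A maximal family of subsets with pairwise difference at least $n/4$ thus has at least $\exp(n/8)$ members. Since $n\ge c\,\varepsilon^{-(d-1)/5}$, the lower bound follows.

The upper bound is a standard covering argument. The set $\{\mathsf Sv\mid\|v\|\le r_0\}$ is bounded in $H^2(\Omega)$. By [2], it is covered by at most $\exp(C\delta^{-d/2})$ balls of radius $\delta$ in $L^2(\Omega)$, with centers $p^i$. The convex sets
$$\{(v,u)\mid\|v\|\le r_0,\ \|\mathsf Sv-p^i\|\le\delta,\ \|u-\Pi p^i\|\le\delta\}$$
cover all feasible points with $\|v\|\le r_0$. On each of them, $\|u-\Pi\mathsf Sv\|\le2\delta$. Hence (1) gives $\Phi(v,u)\ge\gamma^*-C\delta$, and we take $\delta:=\varepsilon/C$. □

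**Remark 6.1** The proof also quantifies the effect of inadmissible observations. Fix $t\ge0$ and allow $\|u_o\|_\infty\le1+t\beta$. Then Theorem 6.1 holds with the threshold $\sigma_*+t$. Indeed, (S) holds if $\sigma\ge\sigma_*+t$. Otherwise, choose $\alpha$ with $(1+\alpha)\sigma<\sigma_*+t$. The right-hand side of property 3 in Lemma 6.2 becomes $t$, the proof of Lemma 6.3 gives $-1\le u_o\le1+t\beta$, and nothing else changes.

## 7 Conclusions

Under Assumption 2.1 and (S), an inverse optimal control problem with a function-valued parameter can be solved globally at a cost polynomial in the inverse accuracy. The regularity needed for this is a consequence of global optimality. For the Poisson model, the question raised in [5] has a sharp answer: decompositions of polynomial size exist for all $\beta>0$, uniformly over admissible observations, exactly when $\sigma\ge\sigma_*$.

The exponent $m$ provided by (9) is large for small $\beta$, and we have not tried to optimize it. Below the threshold, the hard observations depend on $\varepsilon$, and the exact exponent between $(d-1)/5$ and $d/2$ is unknown. It is also open whether $\sigma_*$ marks a computational barrier for methods that do not use convex decompositions.
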